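# How Much Spare Stake Is Enough? Computing Near-Minimum Rewards for Settlement Liveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Stake-backed settlement pays voters to verify disputed prediction markets, and admits a batch only if the stake they choose to commit passes a restaking certificate. Known reward constructions induce enough participation, but their cost has not been compared with the minimum. We ask how much spare stake a polynomial-time protocol needs in order to pay nearly the minimum, when verification costs are known. We compare it with an optimal protocol whose $n$ voters hold $\lambda$ times less stake.

For per-stake rewards, the threshold is $\lambda=\Theta(\log\log n)$ unless P = NP. For every fixed $\varepsilon>0$, a margin of this order gives a $(1+\varepsilon)$-approximation. With a sufficiently small constant times $\log\log n$, even a $2^n$-approximation is NP-hard. The same threshold holds for fixed reward pools if abstaining voters ignore gains below an $\varepsilon$ fraction of their cost. For exact fixed-pool equilibria, the margin needed for a constant approximation rises to $(\log n)^{\Theta(1)}$. For a single market with a fixed pool, the existing greedy construction is a 2-approximation without spare stake, and any smaller constant is NP-hard.

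## 1 Introduction

When the outcome of a prediction market is disputed, someone must examine the evidence and put money behind the answer. Liu, Yang, Zhao, Nayak, and Zhang [1] propose a protocol for this task. It announces a reward for each challenged market and lets voters commit stake. It then checks an *admission certificate*, which charges each market's stake requirement to its voters in proportion to their commitments.

Setting the rewards is difficult because a higher reward has two opposite effects. It attracts more stake, which lightens the load on the voters already present. It also attracts voters who are fully loaded elsewhere, and one overloaded voter makes the certificate fail.

Liu et al. show that exact equilibrium analysis is NP-hard. They give two sufficient constructions, a greedy scan for one market and a protected layer for a batch, without approximation guarantees. In their simulations, rewards are small while stake is plentiful and climb near capacity.

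This suggests a question: *how much spare stake does a protocol need before it can compute nearly minimal rewards?*

**Measuring spare stake.** A protocol has *margin* $\lambda$ if its expenditure is compared with the optimum for the same instance with every stake divided by $\lambda$. Equivalently, the benchmark must pass the certificate with $\lambda$-fold overcollateralization. Table 1 gives the answer for both reward rules of [1].

| Reward rule | Output | Margin sufficient for ratio $1+\varepsilon$ | NP-hard |
|---|---|---|---|
| Per-stake | exact equilibrium | $O(\varepsilon^{-2}\log\log n)$ | margin $c\log\log n$, ratio $2^n$ |
| Fixed pool | $\varepsilon$-equilibrium | $O(\varepsilon^{-2}\log\log n)$ | margin $c\log\log n$, ratio $2^n$ |
| Fixed pool | exact equilibrium | $O(\log n+1/\varepsilon)$ | margin and ratio $(\log n)^c$ |

*Table 1: Results for batches. Here $0<\varepsilon\le1$, and $c>0$ is an absolute constant. The benchmark is always an exact equilibrium.*

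**Why a double logarithm appears.** The voters a market cannot keep out form a nested family as its reward rate grows. Nesting lets us round a fractional solution with constant loss among committees of similar size. Committees holding at least $\log n$ times the requirement impose loads small enough for randomized rounding. Only $O(\log\log n)$ size scales remain. Our lower bound shows that a loss proportional to their number is unavoidable.

**Contributions.**

- **Guarantees without spare stake.** For one market with a fixed pool, the greedy construction has ratio 2, the best constant unless P = NP. For batches, we give a $(2+\varepsilon)$-approximation among equilibria whose certificate survives the arrival of a new voter (Section 3).
- **A near-optimal construction.** We give deterministic algorithms for the upper bounds in Table 1, with arbitrary stakes and market-specific costs (Section 4).
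- **Lower bounds.** We prove that the $\log\log n$ margin is necessary even when all stakes are equal. We also show that exact fixed-pool equilibria need an exponentially larger margin for any constant ratio (Section 5).

## 2 Settlement Model

### 2.1 Participation and Admission

**Voters and markets.** We use the model of [1]. There are $n\ge16$ voters $V$ and a batch $S$ of $m$ markets. Voter $i$ has stake $\sigma_i$ and pays $c_{ij}$ to participate in market $j$. Market $j$ has stake requirement $r_j$. All inputs are positive rationals known to the protocol. Write $\sigma(A)=\sum_{i\in A}\sigma_i$, and let $\eta_{ij}=c_{ij}/\sigma_i$ be the break-even rate. Logarithms are base 2.

Voter $i$ commits $w_{ij}\in[0,\sigma_i]$ to each market, and $W_j=\sum_iw_{ij}$. The admission certificate requires
$$W_j\ge r_j\quad(j\in S),\qquad \sum_j r_j\frac{w_{ij}}{W_j}\le\sigma_i\quad(i\in V).$$
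A *per-stake* reward pays $b_jw_{ij}$. A *fixed pool* pays $R_jw_{ij}/W_j$. Payoffs are rewards minus costs, summed over markets.

**Offers.** An *offer* specifies a rate $\rho_j$ and a nonempty committee $A_j$ for each market. Members commit their full stake, so $W_j=\sigma(A_j)$. The protocol announces $b_j=\rho_j$ or $R_j=\rho_jW_j$, and its expenditure is $\sum_j\rho_jW_j$. The offer is *admitted*, meaning that it passes the certificate, exactly when every load
$$\ell_i:=\sum_{j:\,i\in A_j}\frac{r_j}{W_j}$$
is at most 1.

**Definition 2.1 (Equilibrium).** An offer is an *equilibrium* if, for every market $j$, member $i\in A_j$, and outsider $k\notin A_j$,
$$\eta_{ij}\le\rho_j, \tag{E1}$$
$$\rho_j\le\eta_{kj}\ \ \text{(per-stake)},\qquad \frac{\rho_jW_j}{W_j+\sigma_k}\le\eta_{kj}\ \ \text{(fixed pool)}. \tag{E2}$$
It is an *$\varepsilon$-equilibrium* if (E1) holds and (E2) holds with $(1+\varepsilon)\eta_{kj}$ on the right.

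Conditions (E1) and (E2) are the pure Nash conditions for full commitments. In an $\varepsilon$-equilibrium, members still best respond exactly, and an outsider forgoes at most $\varepsilon c_{kj}$ in market $j$.

**Settlement liveness.** In [1], rewards provide *settlement liveness* if some set $H$ of voters has commitments with two properties. Whatever the other voters do, the certificate passes, and each member of $H$ is best responding.

**Lemma 2.2 (Liveness through offers).** *Per-stake or fixed-pool rewards provide settlement liveness if and only if they are the rewards of an admitted equilibrium offer.*

All proofs appear in Appendix A.

### 2.2 The Benchmark

For a given reward rule and $\lambda\ge1$, let $\mathrm{OPT}_\lambda$ be the least expenditure of an exact equilibrium whose loads are all at most $1/\lambda$. Thus $\mathrm{OPT}_1$ is the minimum cost of liveness. By rescaling rates, $\mathrm{OPT}_\lambda$ is that minimum after all stakes are divided by $\lambda$.

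Every offer satisfies $\sum_i\sigma_i\ell_i=\sum_jr_j$, and high rewards attract everyone. Hence $\mathrm{OPT}_\lambda$ is finite exactly when $\lambda\sum_jr_j\le\sigma(V)$.

**Definition 2.3 (Margin and ratio).** An algorithm has *margin* $\lambda$ and *ratio* $\Gamma$ if, whenever $\mathrm{OPT}_\lambda$ is finite, it returns an admitted offer with expenditure at most $\Gamma\cdot\mathrm{OPT}_\lambda$. The offer must be an exact equilibrium unless we state otherwise.

The certificate is never relaxed, so every output is economically secure by the guarantee of [1].

## 3 Reward Setting without Spare Stake

This section concerns fixed pools. Define the *guaranteed stake* of a pool $R$ as
$$G_j(R):=\max\bigl\{x\ge0:\ \sigma(\{i:\eta_{ij}(x+\sigma_i)\le R\})\ge x\bigr\}.$$
It is nondecreasing in $R$ and can be computed by sorting the numbers $R/\eta_{ij}-\sigma_i$.

**Lemma 3.1 (Doubling).** *If a full-commitment equilibrium of market $j$ with pool $R$ has total stake $W$, then $G_j(R)\le W\le G_j(2R)$.*

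So the stake that *some* such equilibrium supplies at pool $R$ is supplied by *every* such equilibrium at pool $2R$.

**Theorem 3.2 (Optimality of the greedy ratio).** *For one admission-feasible market, the least pool certified by the greedy construction of [1] is at most $2\,\mathrm{OPT}_1$. Approximating $\mathrm{OPT}_1$ within any constant below 2 is NP-hard.*

**Entry-proof batches.** Call an offer *entry-proof* if $\sum_jr_j/W_j\le1$. This is exactly the condition under which the certificate survives arbitrary commitments by a new voter, with other commitments held fixed. Indeed, a newcomer's load is at most this sum, and it approaches the sum when a very small voter joins every market.

The protected layer of [1] is entry-proof, but it can overpay by a factor $n$. With one market and $n$ voters of stake $r$ and cost 1, it pays $n$ where 1 suffices.

**Theorem 3.3 (Entry-proof rewards).** *For an admission-feasible batch, one can compute fixed pools under which every full-commitment equilibrium is entry-proof. Their total is at most $2+\varepsilon$ times the cost of the cheapest entry-proof equilibrium. The running time is polynomial in the input size and $1/\varepsilon$.*

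Entry-proofness treats every voter as if it served every market. The benchmark $\mathrm{OPT}_\lambda$ can also exploit the fact that different markets attract different voters. We turn to it next.

## 4 Reward Setting with Spare Stake

Fix a rational $\varepsilon\in(0,1]$ and put
$$t=\lceil\log n\rceil,\quad \kappa=1+\lceil\varepsilon^{-1}\log t\rceil,\quad T=29\kappa/\varepsilon,\quad \lambda=20T+4,\quad \hat r_j=\lambda r_j.$$

### 4.1 Options and a Linear Program

An *option* $o$ for market $j$ consists of a rate $\rho_o\in\{\eta_{ij}:i\in V\}$ and a size $W_o=\hat r_j(1+\varepsilon)^k\le\sigma(V)$, for an integer $k\ge0$. Let $p_o=\hat r_j/W_o\le1$. The option's *forced voters* are
$$F_o=\begin{cases}\{i:\eta_{ij}<\rho_o\}&\text{(per-stake)},\\ \{i:\eta_{ij}(W_o+\sigma_i)<\rho_oW_o\}&\text{(fixed pool)}.\end{cases}$$
For a fixed market and size, $F_o$ grows with the rate.

A nonempty committee $A$ *fits* $o$ if
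$$F_o\subseteq A\subseteq\{i:\eta_{ij}\le\rho_o\}\qquad\text{and}\qquad\sigma(A)\le(1+\varepsilon)W_o.$$
Voter $i$ is *eligible* for $o$ if $F_o\cup\{i\}$ fits $o$. Let $O_j$ be the set of options of market $j$ that have an eligible voter.

The linear program minimizes $\sum_j\sum_{o\in O_j}\rho_oW_oy_o$ subject to
$$\sum_{o\in O_j}y_o=1\ \ \forall j,\qquad \sum_i\sigma_ix_{oi}\ge W_oy_o\ \ \forall o,\qquad \sum_j\sum_{o\in O_j}p_ox_{oi}\le2\ \ \forall i.$$
It also requires $0\le x_{oi}\le y_o$, with $x_{oi}=y_o$ for forced voters and $x_{oi}=0$ for ineligible voters.

### 4.2 Scale-Based Construction

Solve the program and discard options of *mass* $y_o=0$. The first three steps select an option $o(j)$ and a fractional committee $z_j$ for each market. We write $p_j=p_{o(j)}$.

*1. Filtering.* Let $C_j=\sum_{o\in O_j}\rho_oW_oy_o$. Keep only the options with $\rho_oW_o\le(1+\varepsilon)C_j$. An option is *light* if $p_o\le1/t$, and *heavy* otherwise. A market is light if its retained light options have mass at least $\varepsilon/4$, and heavy otherwise.

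*2. Light markets.* Consider drawing each $o(j)$ independently from the retained light options, with probability proportional to mass. Set $z_{ji}=x_{o(j),i}/y_{o(j)}$. Fix the draws one at a time, never increasing the conditional expectation of
$$\Phi=\sum_i\prod_{j\text{ light}}(1+t\,p_jz_{ji}).$$

*3. Heavy markets.* Take the heavy size with the most retained mass. Among retained options of this size, let $o(j)$ have a median rate with respect to mass. Let $O_j^-$ and $O_j^+$ be those with rate at most and at least $\rho_{o(j)}$, respectively. Set
$$z_{ji}=\sum_{o\in O_j^-}x_{oi}\Big/\sum_{o\in O_j^-}y_o.$$

*4. Voter selection.* Call $i$ *small* for $j$ if $\sigma_i<W_{o(j)}/4$, and *large* otherwise. If small voters contribute at least $W_{o(j)}/2$ to $\sum_i\sigma_iz_{ji}$, keep only their entries in row $j$. Otherwise keep only the large entries and rescale them to sum to 1. Round the resulting matrix by a flow computation (Lemma A.1), obtaining sets $I_j\subseteq V$.

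*5. Completion.* In the small case, start from $F_{o(j)}$ and add members of $I_j$ while the stake is below $W_{o(j)}/4$. Offer rate $\rho_{o(j)}$. In the large case, $I_j$ is a single voter, eligible for an option $o$ of size $W_{o(j)}$ and rate at most $\rho_{o(j)}$. Use committee $F_o\cup I_j$ and rate $\rho_o$.

**Theorem 4.1 (Near-minimum rewards).** *For $\varepsilon\in(0,1]$, there is a deterministic algorithm with margin $O(\varepsilon^{-2}\log\log n)$ and ratio $1+\varepsilon$. It returns an exact equilibrium for per-stake rewards and an $\varepsilon$-equilibrium for fixed pools. Its running time is polynomial in the input size and $1/\varepsilon$.*

**Proof intuition.** The median serves two purposes. A voter forced at the median is forced in the upper half of the options, so the program has already reserved capacity for it. A voter used in the lower half is willing to serve at the median rate. The only loss that depends on $n$ comes from choosing one of at most $\kappa$ heavy sizes.

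**Theorem 4.2 (Exact fixed pools).** *For fixed pools, an exact equilibrium can be computed with margin $O(\log n+1/\varepsilon)$ and ratio $1+\varepsilon$, within the same time bound.*

## 5 Limits of Reward Setting

Both lower bounds come from one coloring problem. It has hyperedges of many sizes on a common vertex set, one size for each committee scale.

**Lemma 5.1 (Balanced coloring at all scales).** *There is a constant $\beta\ge1$ with the following property. For a 3-CNF formula $\varphi$ of size $N$ and a prime $K$, there are a set $X$, an integer $s_0\in[K,K^\beta]$, and families $\mathcal Q_0,\dots,\mathcal Q_K$ such that:*

1. *$\mathcal Q_k$ consists of subsets of $X$ of size $s_k=2^ks_0$. Both $X$ and $\mathcal Q_k$ are computable in time $N^\beta2^{s_kK^\beta}$.*
2. *If $\varphi$ is satisfiable, some coloring $\chi:X\to\{1,\dots,K\}$ uses each color at most $4|Q|/K$ times on every $Q\in\bigcup_k\mathcal Q_k$.*
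3. *If $\varphi$ is unsatisfiable, every $Y\subseteq X$ with $|Y|\ge|X|/(2K)$ contains a member of each $\mathcal Q_k$.*

**Theorem 5.2 (Necessity of the margin).** *There is $c>0$ such that, unless P = NP, no polynomial-time algorithm has margin $\max\{1,c\log\log n\}$ and ratio $2^n$. This holds for both reward rules, even if all stakes equal 1 and the algorithm may return a 1-equilibrium.*

**Proof intuition.** Vertices become markets, and color $k$ becomes a committee of size proportional to $2^k$. Each $Q\in\mathcal Q_k$ becomes a voter who joins the markets of $Q$ that have color at least $k$. Larger committees dilute this voter geometrically, so a balanced coloring gives it load $O(1/K)$. If all of $Q$ has color $k$, its load exceeds 1. With $K$ scales, the number of voters is doubly exponential in $K$.

**Theorem 5.3 (Cost of exactness).** *There is $c>0$ such that, unless P = NP, no polynomial-time algorithm returns exact fixed-pool equilibria with margin $(\log n)^c$ and ratio $(\log n)^c$.*

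**Proof intuition.** An entrant dilutes its own share of a pool, so its decision depends on both the rate and the committee size. By tuning the two together, we place $K$ colors inside one size scale. Each color then attracts only its own voters.

## 6 Discussion

**Choice of reward rule.** Liu et al. prefer fixed pools because they cap expenditure. Theorems 4.1 and 5.3 show a computational cost of that choice, which disappears if outsiders ignore small gains. For exact fixed-pool equilibria, we do not determine the exponent between $(\log n)^c$ and $\log n$.

**Scope.** The constants in Theorem 4.1 are large, and the constructions of Section 3 are better suited to deployment. As in [1], the guarantees of Section 4 concern an announced equilibrium, and other equilibria may fail admission. The lower bounds concern the proportional certificate. They do not address protocols that may refuse commitments or that certify security in another way.

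## 7 Related Work

**Restaking and participation.** The model and the greedy scan are due to Liu et al. [1]. The hardness in Theorem 3.2 is a gap version of their Subset Sum result, with a different reduction. The certificate descends from the EigenLayer condition [2] and its elastic form [4]. Durvasula and Roughgarden [3] use overcollateralization to bound cascading losses. Chitra and Pai [5] model pro-rata rewards with operating costs and approximate the incentives that stop cascades. Mamageishvili and Sudakov [6] compare the capital needs of restaking and separate staking. Chaidos et al. [7] study costly participation in a single system. None of these works determines the margin needed to approximate the cheapest certified equilibrium.

**Load balancing.** Our loads resemble those of malleable jobs on machines of different speeds. Fotakis et al. [8] give constant-factor algorithms when the scheduler may choose any machine set. At the other extreme, choosing among arbitrary load vectors is hard to approximate within nearly logarithmic factors, unless NP has quasi-polynomial algorithms [9]. Committees induced by a price fall between these cases. Our rounding combines the median step with filtering [10], pessimistic estimators [11], and sorted-prefix rounding [12, 13].

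**Hardness of balanced coloring.** Guruswami and Lee [14] and Sandeep [15] prove hardness of balanced hypergraph coloring. Sandeep also starts from the Moshkovitz–Raz PCP [16]. We need many edge sizes at once, with explicit size bounds, so we prove Lemma 5.1 directly. Its disagreement argument follows Feige [17]. Harsha et al. [18] used Hadamard codes to keep a related reduction small. Chuzhoy and Naor [19] proved earlier $\Omega(\log\log n)$ bounds for congestion and machine minimization.

## 8 Conclusions

Unless P = NP, a margin of order $\log\log n$ is necessary and sufficient to compute near-minimum settlement rewards, for per-stake rewards and for approximate fixed-pool equilibria. Exact fixed-pool equilibria need a polylogarithmic margin. Without spare stake, fixed pools admit ratio 2 for one market and $2+\varepsilon$ among entry-proof equilibria.

## References

1. J. Liu, S. Yang, X. Zhao, K. Nayak, F. Zhang. The oracle is not enough: Secure settlement for prediction markets. arXiv:2611.31866.
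2. EigenLayer Team. EigenLayer: The restaking collective. White paper, 2023.
3. N. Durvasula, T. Roughgarden. Robust restaking networks. arXiv:2407.21785.
4. R. Bar-Zur, I. Eyal. Elastic restaking networks. arXiv:2503.00170.
5. T. Chitra, M. Pai. How much should you pay for restaking security? arXiv:2408.00928.
6. A. Mamageishvili, B. Sudakov. The cost of secure restaking vs. proof-of-stake. arXiv:2505.24440.
7. P. Chaidos, A. Kiayias, E. Markakis. Blockchain participation games. arXiv:2312.02769.
8. D. Fotakis, J. Matuschke, O. Papadigenopoulos. Malleable scheduling beyond identical machines. arXiv:1903.11016.
9. A. Kasperski, A. Kurpisz, P. Zieliński. Approximability of the robust representatives selection problem. arXiv:1405.5381.
10. J.-H. Lin, J. S. Vitter. ε-approximations with minimum packing constraint violation. STOC, 1992.
11. P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. JCSS, 1988.
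12. D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. Mathematical Programming, 1993.
13. E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: Theory and applications. American Economic Review, 2013.
14. V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. Combinatorica, 2018.
15. S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. arXiv:2101.02854.
16. D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. JACM 57(5), 2010.
17. U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.
18. P. Harsha, S. Khot, E. Lee, D. Thiruvenkatachari. Improved 3LIN hardness via linear label cover. ECCC TR19-093.
19. J. Chuzhoy, J. Naor. New hardness results for congestion minimization and machine scheduling. JACM, 2006.

## A Omitted Proofs

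### A.1 Proof of Lemma 2.2

An admitted equilibrium gives liveness with $H=V$.

Conversely, fix the commitments of $H$. We choose best responses for the remaining voters, one market at a time. For per-stake rewards, include those with $\eta_{ij}\le b_j$.

For a pool, run the greedy scan of [1], starting from the stake $W$ committed by $H$. It visits voters in nondecreasing order of $\eta_{ij}$ and adds $i$ if $R_j/(W+\sigma_i)\ge\eta_{ij}$, updating $W$. The last voter added has the largest break-even rate among those added, so all of them cover their costs. Skipped voters prefer to stay out because $W$ only grows.

By liveness, the joint profile is a Nash equilibrium that passes the certificate. Costs are positive, so all rewards are positive. A participant's payoff is therefore strictly increasing in its commitment, unless it is alone in a pool. Raising such a lone commitment to the full stake preserves payoffs and certificate charges, and makes entry less attractive. This yields an admitted equilibrium offer. ∎

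### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Suppose $W<x=G_j(R)$. Then some voter with $\eta_{ij}(x+\sigma_i)\le R$ is outside the committee. It has $\eta_{ij}(W+\sigma_i)<R$ and gains by entering, a contradiction.

For the other inequality, each member satisfies $\eta_{ij}(W+\sigma_i)\le2\eta_{ij}W\le2R$ by (E1). The members hold stake $W$, so $G_j(2R)\ge W$. ∎

**Proof of Theorem 3.2.** Lemma 3.1 gives $G(2\,\mathrm{OPT}_1)\ge r$. The greedy scan returns a full-commitment equilibrium, so at this pool it collects at least $r$.

For hardness, take a Subset Sum instance with positive integers $q_1,\dots,q_h$ and target $0<B<\sum_iq_i$. Fix an integer $a\ge2$. Create *ordinary* voters with stakes $q_1,\dots,q_h$ and $aB$, and let $q$ be their total stake. Add a *pivot* of stake $q$ and break-even rate 1. Set $r=q+B$, and give each ordinary voter the break-even rate $r/(r+\sigma_i)$.

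An admitted committee must contain the pivot, so $\rho\ge1$. If $W>r$, every ordinary voter satisfies
$$\frac{\rho W}{W+\sigma_i}>\frac r{r+\sigma_i},$$
and so must be a member. Hence either $W=r$, which yields a subset of the $q_i$ summing to $B$, or $W=2q$.

If such a subset exists, it forms an equilibrium with the pivot at rate 1, so $\mathrm{OPT}_1\le q+B$. Otherwise $\mathrm{OPT}_1\ge2q$. The gap is at least $2/(1+1/a)$, which tends to 2. ∎

**Proof of Theorem 3.3.** Let the cheapest entry-proof equilibrium have pools $R_j^*$ with total $R^*$. This total lies between the smallest cost and the expenditure needed to recruit everyone everywhere. By trying polynomially many powers of two, we may assume we know $g$ with $g\le R^*<2g$.

Restrict pools to multiples of $\varepsilon g/m$, using at most $4m/\varepsilon+m$ units in total. For each total, dynamic programming over the markets minimizes $\sum_jr_j/G_j(R_j)$, where division by zero gives $\infty$. Return the cheapest solution of value at most 1 over all guesses. By Lemma 3.1, all its full-commitment equilibria are entry-proof. The greedy scan finds one.

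Rounding each $2R_j^*$ up to a multiple of the unit gives a candidate. Its value is at most 1 by Lemma 3.1, and its cost is at most $2R^*+\varepsilon g$. ∎

### A.3 Proofs for Section 4

We use a standard rounding fact [12, 13].

**Lemma A.1 (Two-sided rounding).** *Given $z\in[0,1]^{S\times V}$ and weights $p_j\in(0,1]$, one can compute in polynomial time a 0/1 matrix $Z$, supported on the support of $z$, that preserves integer row sums and satisfies*
$$\sum_i\sigma_iZ_{ji}\ge\sum_i\sigma_iz_{ji}-\max_{i:z_{ji}>0}\sigma_i\quad\forall j,\qquad \sum_jp_jZ_{ji}\le\sum_jp_jz_{ji}+1\quad\forall i.$$

*Proof.* Order the positive entries of each row by nonincreasing $\sigma_i$, and those of each column by nonincreasing $p_j$. Represent each entry by an arc. Feed the entries of each row from a path whose arcs carry the row's prefix sums. Drain the entries of each column into a similar path.

Then $z$ defines a flow. Bound each arc by the floor and ceiling of its flow, and take an integral feasible flow. Every prefix sum changes by less than 1. By summation by parts, each weighted sum changes by at most its largest weight. ∎

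**Proof of Theorem 4.1.**

*Fitting committees are equilibria.* Suppose $A$ fits $o$ and is offered rate $\rho_o$. Condition (E1) holds by definition. So does (E2) for per-stake rewards, since $F_o\subseteq A$. For a pool, an outsider $k$ is not forced, so
$$\frac{\rho_o\sigma(A)}{\sigma(A)+\sigma_k}\le(1+\varepsilon)\frac{\rho_oW_o}{W_o+\sigma_k}\le(1+\varepsilon)\eta_{kj}.$$

*The program has value at most $\mathrm{OPT}_\lambda$.* Take an optimal offer $(\rho_j^*,A_j^*)$ with stakes $W_j^*$. Its load bounds say that $\sum_{j:i\in A_j^*}\hat r_j/W_j^*\le1$ for every $i$. In particular, $W_j^*\ge\hat r_j$.

For market $j$, choose the option $o$ with $\rho_o=\max_{i\in A_j^*}\eta_{ij}\le\rho_j^*$ and $W_o\le W_j^*<(1+\varepsilon)W_o$. The left side of (E2) is nondecreasing in both rate and size, so no outsider is in $F_o$. Thus $A_j^*$ fits $o$, and all its members are eligible.

Set $y_o=1$ and let $x_o$ be the indicator of $A_j^*$. This solution is feasible because $p_o\le2\hat r_j/W_j^*$. Its cost is at most $\mathrm{OPT}_\lambda$.

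*Fractional committees.* We claim that after Step 3, for every voter $i$,
$$\sum_jp_jz_{ji}\le T\qquad\text{and}\qquad\sum_{j:\,i\in F_{o(j)}}p_j\le T. \tag{1}$$

For light markets, option $o$ is drawn with probability at most $4y_o/\varepsilon$. Hence $\mathbb E\sum_{j\text{ light}}p_jz_{ji}\le8/\varepsilon$, and independence gives $\mathbb E\Phi\le ne^{8t/\varepsilon}$. The final value of $\Phi$ is no larger. Since $tp_jz_{ji}\in[0,1]$ and $2^u\le1+u$ on that interval,
$$\sum_{j\text{ light}}p_jz_{ji}\le\frac{\log\Phi}{t}\le\frac{\log n}{t}+\frac{12}{\varepsilon}. \tag{2}$$
This is at most $13/\varepsilon$. Forced voters have $z_{ji}=1$ in light markets, so the bound covers the light part of both sums in (1).

Now let $j$ be heavy. By Markov's inequality, filtering retains mass at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. At least $\varepsilon/4$ of it lies on heavy options. There are at most $\kappa$ heavy sizes, because $\log(1+\varepsilon)\ge\varepsilon$. Hence $O_j^-$ and $O_j^+$ each have mass at least $\varepsilon/(8\kappa)$.

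A voter in $F_{o(j)}$ is forced in every option of $O_j^+$. All options in $O_j^-\cup O_j^+$ have $p_o=p_j$. Therefore both $p_jz_{ji}$ and $p_j\mathbf 1[i\in F_{o(j)}]$ are at most
$$\frac{8\kappa}{\varepsilon}\sum_{o\in O_j}p_ox_{oi}.$$
The sum over heavy markets is at most $16\kappa/\varepsilon$. This proves (1).

For both kinds of market, the program also gives $\sum_i\sigma_iz_{ji}\ge W_{o(j)}$. Moreover, each voter in the support of $z_j$ is eligible for an option of size $W_{o(j)}$ and rate at most $\rho_{o(j)}$.

*Integral committees.* In the small case of Step 4, Lemma A.1 gives $\sigma(I_j)\ge W_{o(j)}/4$.

In the large case, the large voters contribute more than $W_{o(j)}/2$. Each has stake at most $2W_{o(j)}$ by eligibility, so their entries sum to more than $1/4$. Rescaling multiplies them by at most 4, and rounding selects exactly one.

By (1) and Lemma A.1, every voter satisfies
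$$\sum_{j:\,i\in I_j}p_j\le4T+1.$$

*Completion.* Consider the small case. If Step 5 adds nobody, then $F_{o(j)}$ is nonempty, and it fits $o(j)$ because that option has an eligible voter. Otherwise the final stake is below $W_{o(j)}/2$, and all members have break-even rate at most $\rho_{o(j)}$. The committee again fits $o(j)$.

In the large case, the committee fits $o$ by eligibility, and $F_o\subseteq F_{o(j)}$.

The output is therefore an equilibrium of the claimed kind. In every case $A_j\subseteq F_{o(j)}\cup I_j$ and $\sigma(A_j)\ge W_{o(j)}/4$. Thus
$$\lambda\ell_i=\sum_{j:\,i\in A_j}\frac{\hat r_j}{\sigma(A_j)}\le4\bigl(T+4T+1\bigr)=\lambda,$$
and the offer is admitted. Its expenditure is at most
$$\sum_j(1+\varepsilon)\rho_{o(j)}W_{o(j)}\le(1+\varepsilon)^2\sum_jC_j\le(1+3\varepsilon)\mathrm{OPT}_\lambda.$$
Running the construction with $\varepsilon/3$ gives the stated ratio. There are polynomially many options, and the conditional expectations of $\Phi$ factor over markets, so the running time is polynomial. ∎

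**Proof of Theorem 4.2.** We refine the options so that no entry decision is rounded. Use $t=1$, $T=\lceil\log n\rceil+12/\varepsilon$, and $\lambda=20T+4$.

Fix a market $j$ and a rate $\rho\in\{\eta_{ij}\}$. An outsider with $\eta_{ij}\ge\rho$ always satisfies (E2). One with $\eta_{ij}<\rho$ satisfies it exactly when the committee's stake is at most $u_i=c_{ij}/(\rho-\eta_{ij})$.

An option now consists of $\rho$ and a cap $\bar W\in[\hat r_j,(1+\varepsilon)\sigma(V)]$. The cap is either a grid point $\hat r_j(1+\varepsilon)^k$ or one of the $u_i$. Set
$$W_o=\max\{\hat r_j,\bar W/(1+\varepsilon)\},\qquad F_o=\{i:\eta_{ij}<\rho,\ u_i<\bar W\}.$$
In the definition of fitting, require $\sigma(A)\le\bar W$. Every fitting committee is then an exact equilibrium.

For a benchmark committee $A_j^*$, choose $\rho$ as before and take the least cap $\bar W\ge W_j^*$. The grid ensures $W_o\le W_j^*\le(1+\varepsilon)W_o$. Every outsider with $\eta_{ij}<\rho$ has $u_i\ge W_j^*$, and hence $u_i\ge\bar W$. So $A_j^*$ fits, and the program again has value at most $\mathrm{OPT}_\lambda$.

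With $t=1$, all options and markets are light, and (2) gives (1). Every voter in the support of $z_j$ is eligible for $o(j)$ itself. Steps 4 and 5 and their analysis therefore apply with $o=o(j)$. ∎

### A.4 Proof of Lemma 5.1

A Label Cover instance is a bipartite graph in which each edge $e=(u,v)$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. We use the following theorem of Moshkovitz and Raz [16]; see also [15, Theorem 2.8].

> There is a constant $a$ such that, for every $\delta\in(0,1/2]$, a 3-CNF formula of size $N$ reduces to a biregular Label Cover instance with at most $(N/\delta)^a$ vertices, degrees at most $\delta^{-a}$, and alphabets of size at most $2^{\delta^{-a}}$. The time is polynomial in these bounds. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a $\delta$ fraction of the edges.

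**Construction.** Take $\delta=2^{-9}K^{-8}$. Let $U$ be the left side and $L$ the size of its alphabet. Set $s_0=K^3\lceil\log(4K^2L)\rceil$. Let $d$ be the least integer with $K^{d-1}\ge\max\{L,8s_K^2\}$. Both $s_0$ and $d$ are $K^{O(1)}$.

Assign the left labels $\alpha$ distinct vectors $h_\alpha\in\mathbb F_K^d$ with first coordinate 1. Any two are linearly independent. So for uniform $x\in\mathbb F_K^d$, the values $\langle x,h_\alpha\rangle$ are uniform and pairwise independent.

Let $X=U\times\mathbb F_K^d$, and identify the colors with $\mathbb F_K$. A labeling $f$ gives the point $(u,x)$ the color $\langle x,h_{f(u)}\rangle$.

A *star* is a sequence of $K$ edges $e_g=(u_g,v)$, $g=1,\dots,K$, with a common right endpoint. Repetitions are allowed. A labeling $f$ of its left endpoints is *consistent* if all $\pi_{e_g}(f(u_g))$ are equal. Put a set $Q$ of size $s_k$ into $\mathcal Q_k$ if, for some star,

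- $Q\subseteq\{u_1,\dots,u_K\}\times\mathbb F_K^d$, and
- every consistent labeling uses each color at most $4s_k/K$ times on $Q$.

There are $N^{O(1)}2^{K^{O(1)}}$ stars. Each has at most $K^{(d+1)s_k}$ candidate sets and $L^K$ labelings. Enumeration proves (1) for a suitable $\beta$. A labeling that satisfies every edge is consistent on every star, which proves (2).

**Short lists.** Suppose $\varphi$ is unsatisfiable and $|Y|\ge|X|/(2K)$. Let $Y_u=\{x:(u,x)\in Y\}$. Call $u$ *dense* if $Y_u$ has density at least $1/(4K)$ in $\mathbb F_K^d$. At least a $1/(4K)$ fraction of $U$ is dense.

For dense $u$, let $\Lambda_u$ be the set of labels $\alpha$ for which some color $\gamma_\alpha$ satisfies
$$\Pr_{x\in Y_u}[\langle x,h_\alpha\rangle=\gamma_\alpha]>2/K.$$
For other $u$, let $\Lambda_u$ be empty.

Let $u$ be dense and write $l=|\Lambda_u|$. For uniform $x\in\mathbb F_K^d$, consider $\sum_{\alpha\in\Lambda_u}\mathbf 1[\langle x,h_\alpha\rangle=\gamma_\alpha]$. It has mean $l/K$ and, by pairwise independence, variance at most $l/K$. Its mean on $Y_u$ is at least $2l/K$. Therefore
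$$\frac lK\ge\frac1{4K}\Bigl(\frac lK\Bigr)^2,$$
which gives $l\le4K^2$.

**A star with disjoint lists.** Say that edges $e=(u,v)$ and $e'=(u',v)$ *collide* if $\pi_e(\Lambda_u)$ and $\pi_{e'}(\Lambda_{u'})$ intersect. Let $q$ be the probability that two independent uniform edges at a uniform right vertex collide.

Label each $u$ uniformly from its list. Independently, label each $v$ by choosing a uniform incident edge and projecting a uniform label from the list at its left endpoint. Use arbitrary labels when a list is empty. This labeling satisfies an expected fraction at least $q/(4K^2)^2$ of the edges. Hence $q\le16K^4\delta$.

Now draw $8K^2$ independent uniform edges at a uniform right vertex. By biregularity, the expected number with a dense left endpoint is at least $2K$. The expected number of colliding pairs is at most $32K^4\cdot16K^4\delta=1$. In some outcome, the first number exceeds the second by at least $K$. Delete one edge from each colliding pair. The remaining edges contain a star with dense left endpoints and no collisions.

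**A hyperedge inside $Y$.** Fix $k$ and write $s=s_k$. For each position $g$ of this star, sample $s/K$ independent uniform points of $\{u_g\}\times Y_{u_g}$.

Fix a position $g$, a label $\alpha\notin\Lambda_{u_g}$, and a color. By Hoeffding's inequality, the probability that $\alpha$ gives this color to more than $3s/K^2$ of the points sampled at $g$ is at most $e^{-2s/K^3}$. The union bound over positions, labels, and colors is $K^2Le^{-2s/K^3}\le1/4$. The probability that two sampled points coincide is at most $\binom s2\cdot4K^{1-d}\le1/4$.

Fix a sample that avoids both events. It is a set $Q\subseteq Y$ of size $s$. Under a consistent labeling $f$, at most one position has $f(u_g)\in\Lambda_{u_g}$, since two such positions would collide. Each color therefore appears on $Q$ at most
$$\frac sK+K\cdot\frac{3s}{K^2}=\frac{4s}K$$
times. So $Q\in\mathcal Q_k$, proving (3). ∎

### A.5 Proof of Theorem 5.2

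Let $N$ be large, and choose a prime $K$ between $\frac14\log\log N$ and $\frac12\log\log N$. Then $s_KK^\beta\le2^KK^{2\beta}\le4^K\le\log N$, so Lemma 5.1 runs in polynomial time. Put
$$D=1+\sum_{k=1}^K|\mathcal Q_k|,\qquad M=s_0D,\qquad B=|X|\,25^K2^{K+1}M.$$

**Instance.** Each $x\in X$ is a market with requirement $4D$. Every voter has stake 1.

- Market $x$ has $2^KM$ *private* voters in $K$ tiers. Tiers $1,\dots,k$ together contain $2^kM$ voters. A voter in tier $k$ has cost $5^{2k}$ in market $x$.
- For $1\le k\le K$ and $Q\in\mathcal Q_k$, a *shared* voter $(k,Q)$ has cost $5^{2k-1}$ in each market of $Q$.
- All other costs equal $P=2^nB+1$, where $n$ is the number of voters.

We have $n=N^{O(1)}$, and the instance has polynomial bit length.

**Satisfiable case.** Let $\chi$ be the coloring from Lemma 5.1. In market $x$, offer rate $5^{2\chi(x)}$, and let the committee consist of all voters whose cost is at most that rate. This is an exact equilibrium under both rules. It has $2^{\chi(x)}M\le W_x\le2^{\chi(x)+1}M$, so its expenditure is at most $B$.

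A private voter has load at most $4D/(2M)\le2/K$. Voter $(k,Q)$ serves exactly those $x\in Q$ with $\chi(x)\ge k$. Its load is at most
$$\sum_{h\ge k}\frac{4\cdot2^ks_0}{K}\cdot\frac{4D}{2^hs_0D}\le\frac{32}K.$$
Hence $\mathrm{OPT}_{K/32}\le B$.

**Unsatisfiable case.** Suppose an admitted 1-equilibrium has expenditure at most $2^nB$. By (E1), nobody serves at cost $P$. Each market $x$ has $W_x\ge4D$, so its committee contains one of its private voters. Let $\chi(x)$ be the highest tier present. Then
$$\rho_x\ge5^{2\chi(x)}\qquad\text{and}\qquad W_x\le2^{\chi(x)}M+D\le2^{\chi(x)+1}M.$$

Under either rule, an entrant would receive at least $\rho_x/2>2\cdot5^{2\chi(x)-1}$. So every voter $(\chi(x),Q)$ with $x\in Q$ is a member.

Some value $k$ of $\chi$ is taken on at least $|X|/K$ markets. By Lemma 5.1, these markets contain some $Q\in\mathcal Q_k$. Voter $(k,Q)$ then has load at least
$$2^ks_0\cdot\frac{4D}{2^{k+1}s_0D}=2,$$
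contradicting admission.

**Conclusion.** For large $N$, we have $K/32\ge\max\{1,\frac1{200}\log\log n\}$. An algorithm with the latter margin and ratio $2^n$ therefore returns an admitted 1-equilibrium of expenditure at most $2^nB$ exactly when $\varphi$ is satisfiable. This condition can be checked in polynomial time. ∎

### A.6 Proof of Theorem 5.3

Let $N$ be large, and choose a prime $K$ between $\frac12(\log N)^{1/(2\beta)}$ and $(\log N)^{1/(2\beta)}$. We use only $X$ and $\mathcal Q_0$. They are computable in polynomial time because $s_0K^\beta\le\log N$. Put
$$s=s_0,\quad D=1+K|\mathcal Q_0|,\quad \tau=\frac1{32K^4Ds},\quad \Gamma=\lfloor\sqrt K\rfloor,\quad B=\frac{2|X|}K.$$

**Instance.** Each $x\in X$ is a market with requirement $r=9\Gamma/(sK)$. We specify costs through break-even rates.

- Market $x$ has *anchors* $k=1,\dots,K$. Anchor $k$ has stake $1/(2K-k)$, and $1/\eta=1+\tau k^2$ in market $x$.
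- For $1\le h\le K$ and $Q\in\mathcal Q_0$, a *shared* voter $(h,Q)$ has stake $2\tau h$. In each market of $Q$, it has $1/\eta=1+\tau(4Kh-h^2+\frac12)$.
- All other costs equal $P=\Gamma B+1$.

The total shared stake is at most $\Delta:=2\tau KD=1/(16K^3s)$, which is less than $r$. We use (E2) in the equivalent form
$$\frac1{\eta_{ix}}\le\frac1{\rho_x}\Bigl(1+\frac{\sigma_i}{W_x}\Bigr). \tag{3}$$

**Satisfiable case.** Let $\chi$ be the coloring from Lemma 5.1, and let $k=\chi(x)$. The committee of $x$ consists of its anchor $k$ and all voters $(k,Q)$ with $x\in Q$. Offer $\rho_x=1/(1+\tau k^2)$. Condition (E1) holds because $4Kk-k^2\ge k^2$. We also have
$$\frac1{2K}\le W_x\le\frac2K,\qquad \frac1{W_x}\ge2K-k-4K^2\Delta.$$

We check the three kinds of outsider.

- A voter with cost $P$ stays out because $P$ exceeds the pool.
- For another anchor of $x$, the right side of (3) is at least $5/4\ge1+\tau K^2$.
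- For $(h,Q)$ with $x\in Q$ and $h\ne k$, the right side of (3) is at least
$$1+\tau\Bigl(k^2+\frac{2h}{W_x}\Bigr)\ge1+\tau\bigl((k-h)^2+4Kh-h^2-8K^3\Delta\bigr).$$
Since $(k-h)^2\ge1$ and $8K^3\Delta\le\frac12$, condition (3) holds.

The offer is thus an exact equilibrium with expenditure at most $B$. Each voter serves at most $4s/K$ markets, and each market adds at most $2Kr$ to its load. All loads are therefore at most $8sr\le72/\sqrt K$. Hence $\mathrm{OPT}_{\sqrt K/72}\le B$.

**Unsatisfiable case.** Suppose an admitted exact equilibrium has expenditure at most $\Gamma B$. Nobody serves at cost $P$. Since $r>\Delta$, each market $x$ contains one of its anchors. Choose one, and call its index $k=\chi(x)$. Then $1/\rho_x\le1+\tau k^2\le2$ and $1/W_x\le2K-k$.

For a voter $(k,Q)$ with $x\in Q$, the right side of (3) is at most
$$(1+\tau k^2)\bigl(1+2\tau k(2K-k)\bigr)\le1+\tau(4Kk-k^2)+4\tau^2K^4.$$
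This is less than the voter's $1/\eta$, because $4\tau K^4<\frac12$. So the voter must be a member.

All rates are at least $1/2$, so $\sum_xW_x\le2\Gamma B=4\Gamma|X|/K$. At least half of the markets therefore have $W_x\le8\Gamma/K$. At least $|X|/(2K)$ of these share a value $k$ of $\chi$. By Lemma 5.1, they contain some $Q\in\mathcal Q_0$. Voter $(k,Q)$ has load at least
$$s\cdot\frac{rK}{8\Gamma}=\frac98,$$
contradicting admission.

**Conclusion.** An algorithm with margin $\sqrt K/72$ and ratio $\Gamma$ would decide $\varphi$. Since $n=N^{O(1)}$, both quantities exceed $(\log n)^{1/(5\beta)}$ for large $N$. ∎
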